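# Capacity of the Two-way Relay Channel with Arbitrary I.I.D. Noise to within 3/4 Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the real full-duplex two-way relay channel with power constraints, no direct link, and i.i.d. additive noises of arbitrary distributions. For Gaussian noise, a lattice chain is known to come within $\frac12$ bit of the cut-set bound, using sources that do not adapt to what they receive. We show that non-adaptive codes come within $\frac34$ bit per user for all noise distributions and powers, and that for some noise they cannot come within $\frac12$ bit. For uplink noise spread over a dense Golomb ruler, with suitable powers and all link capacities close to $C$, we determine both capacity regions up to a term that vanishes as the ruler grows. Without adaptation the region is $4^{R_1}+4^{R_2}\le 4^C$, and lattice chains attain its whole boundary. With adaptation it is the square $R_1,R_2\le C$.

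## I. Introduction

In a two-way relay channel (TRC), two sources that cannot hear each other swap messages with the help of a relay. For Gaussian noise, Nam, Chung, and Lee [1] came within $\frac12$ bit per user of the cut-set bound for all powers and noise variances. Their relay decodes a sum of codewords drawn from a lattice chain, and their uplink rates can be written as

$$R_i=\left[\frac12\log\Big(1+\frac{P_1+P_2}{\sigma_R^2}\Big)-\frac12\log\frac{P_1+P_2}{P_i}\right]^+ .\tag{1}$$

The first term is the information that the relay receives about the sum. The second is a penalty, paid because a real sum has more entropy than its summands. It equals $\frac12$ bit at equal powers and does not involve the noise. At high signal to noise ratio (SNR), the Gaussian channel refunds nearly all of it, because the sum also has more power than its summands. Other noises need not. It is therefore natural to ask whether the half-bit theorem holds for every additive noise, and whether the full penalty is ever unavoidable.

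Work on lattice relaying has centered on Gaussian noise [1]–[4]. Capacity is known for additive noise over a finite field [5], and for deterministic uplinks with non-adaptive sources [6]. Rates achievable under Gaussian noise remain achievable under other noises of the same variances [7], but the cut-set bound for those noises can be arbitrarily larger. Lim *et al.* [8] gave computation rates for general multiple access channels. For a single link, Zamir and Erez [9] showed that a Gaussian input loses at most $\frac12$ bit under any noise. Fong and Yeung [10] showed that feedback can enlarge the capacity region of a TRC. We know of no earlier study of the worst gap of the TRC over noise distributions.

Here we keep the model of [1] but allow any i.i.d. noises. Let $\Gamma$ be the worst gap per user between the cut-set bound and non-adaptive codes, the class to which the scheme of [1] belongs. We prove that

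$$\tfrac12<\Gamma\le\tfrac34 .$$

Thus a universal constant exists, and it is not $\frac12$. The strict inequality uses compactness, and we give no numerical margin. If the codes may use $\beta$ times the nominal powers, the worst gap tends to exactly $\frac12$ bit as $\beta\to\infty$. We also give a family of channels for which the penalty in (1) is asymptotically exact at every power ratio, among all non-adaptive codes and all relay operations. On the same family, adaptive sources remove the penalty asymptotically.

Several ingredients come from earlier work. Our non-adaptive scheme combines the rates of [8], the inequality of [9], and a superposition of decoded and computed layers as in [11]. Noise on a difference set was used by Cohen and Zamir [12] to obtain a large dirty-paper loss. The adaptive scheme builds on the Schalkwijk–Kailath method [13], which was combined with modulo arithmetic in [14]. The main new step is a converse showing that, under ruler noise, the relay of any good non-adaptive code essentially learns the real sum.

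Section II sets up the model, and Section III proves the upper bounds. Section IV gives the scheme for arbitrary noise, Section V gives the adaptive scheme, and Section VI concludes.

## II. System Model

Node $i\in\{1,2\}$ has a uniform message $W_i$ of rate $R_i$, and the messages are independent. At time $t=1,\dots,n$, the uplink and downlink are

$$Y_{R,t}=X_{1,t}+X_{2,t}+Z_{R,t},\qquad Y_{i,t}=X_{R,t}+Z_{i,t}.$$

The three noise sequences are independent, and each is i.i.d. with an arbitrary law on $\mathbb R$. The inputs satisfy $\|\mathbf X_i\|^2\le nP_i$ and $\|\mathbf X_R\|^2\le nP_R$, where the powers are positive.

The relay input is a function of the relay's past outputs. The input $X_{i,t}$ is a function of $W_i$ and the past outputs of node $i$. A code is *non-adaptive* if each $\mathbf X_i$ depends on $W_i$ alone. Node $i$ decodes the other message from $(W_i,\mathbf Y_i)$. The capacity region $\mathcal C$ is the closure of the set of rate pairs achievable with vanishing average error probability, and $\mathcal C_{\rm NA}$ is the corresponding region for non-adaptive codes.

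We write $\log$ for the base-2 logarithm and $G_Q$ for an independent $\mathcal N(0,Q)$ variable. Put

$$f(X)=I(X;X+Z_R),\qquad C(P)=\sup_{EX^2\le P}f(X).$$

So that gaps are meaningful, we assume that $C(P)$ is finite. If $EX^2\le P$, the chain rule and data processing give the inequality of [9]:

$$f(X)\le f(X+G_Q)=f(G_Q)+I(X;X+G_Q+Z_R)\le f(G_Q)+\tfrac12\log\Big(1+\frac PQ\Big).\tag{2}$$

## III. Upper bounds for the capacity region

The single-letter cut-set bound in [1, Sec. III] does not use the noise law. It shows that $\mathcal C$ lies in the closure $\mathcal C_{\rm cut}$ of the set of pairs satisfying

$$R_1\le\min\{C(P_1),I(X_R;Y_2)\},\qquad R_2\le\min\{C(P_2),I(X_R;Y_1)\}\tag{3}$$

for some $X_R$ with $EX_R^2\le P_R$.

The *gap* of a channel is the least $\gamma\ge0$ such that $([R_1-\gamma]^+,[R_2-\gamma]^+)\in\mathcal C_{\rm NA}$ for every $(R_1,R_2)\in\mathcal C_{\rm cut}$. Let $\Gamma$ be its supremum over all noise laws and powers. For $\beta\ge1$, define $\Gamma(\beta)$ in the same way, but with $\mathcal C_{\rm NA}$ evaluated at the powers $\beta P_1,\beta P_2,\beta P_R$.

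A *Golomb ruler*, or Sidon set, is a set of integers, called marks, in which every nonzero difference occurs at most once. For each prime power $q$, there is a ruler with $q$ marks in $\{0,\dots,q^2-1\}$ [15]. We call it a Bose ruler.

Given a ruler $\mathcal K\subseteq\{0,\dots,L-1\}$ with $q$ marks, a *ruler channel* has

$$Z_R=K+N,\qquad K\sim{\rm Unif}(\mathcal K),\qquad N\sim{\rm Unif}[0,1),$$

with $K$ and $N$ independent. Its source powers are $P_1=P_2=P$, and its downlink noises are standard Gaussian. Put $C_0=\log(L/q)$ and $D=\frac12\log(1+P_R)$. A family of ruler channels with $q\to\infty$ is *regular* if

$$q^2\le L\le5q^2,\qquad q\le\sqrt P\le q(\log q)^{O(1)},\qquad D\le C_0+O(1).\tag{4}$$

In this section, $o(\cdot)$ and $O(\cdot)$ refer to $q\to\infty$ and are uniform over codes. We prove two results.

**Theorem 1.** *In a regular family of ruler channels, every $(R_1,R_2)\in\mathcal C_{\rm NA}$ satisfies*
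$$4^{R_1}+4^{R_2}\le4^{C_0+o(1)}.$$

**Theorem 2.** *There are a constant $\eta>0$ and a regular family of ruler channels whose gaps are at least $\frac12+\eta-o(1)$. In particular, $\Gamma>\frac12$.*

Neither theorem assumes any structure in the codebooks or in the relay operation.

### A. Single-link estimates

Let $d(y)$ be the distance from $y$ to $[0,L]$. Comparison with the density proportional to $\exp(-d(y)/q^{3/2})$ gives

$$h(Y)\le\log(L+2q^{3/2})+q^{-3/2}\,E\,d(Y)\log e.\tag{5}$$

This is $\log L+o(1)$ when $E\,d(Y)=O(\sqrt P)$. The bound is affine in $E\,d(Y)$, so it can be averaged over time. Since $h(Z_R)=\log q$, it gives $C(P)\le C_0+o(1)$.

Conversely, let $X$ have a density bounded by $a$, and let $\psi$ be the density of the difference of two independent copies of $X+N$. Then $\psi(0)\le a$, and $\sum_{j\in\mathbb Z}\psi(j)=1$ because $N$ is uniform on a unit interval. By the ruler property, the density $p$ of $X+Z_R$ satisfies

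$$\int p^2=q^{-2}\sum_{k,k'\in\mathcal K}\psi(k-k')\le\frac aq+\frac1{q^2}.$$

Since $h(X+Z_R)\ge-\log\int p^2$, we obtain

$$f(X)\ge\log q-\log(1+qa).\tag{6}$$

### B. Recovery of the marks at the relay

Fix a pair achievable by non-adaptive codes, with $R_1\ge R_2$ by symmetry. Theorem 1 is trivial if $R_1<C_0-1$, so assume $R_1\ge C_0-1$. For each $q$, take $n$ so large that the terms from Fano's inequality are $o(1)$ per symbol.

Write $\mathbf S=\mathbf X_1+\mathbf X_2$ and $\mathbf Y=\mathbf Y_R=\mathbf S+\mathbf K+\mathbf N$. Because the code is non-adaptive, $\mathbf X_1,\mathbf X_2,\mathbf K,\mathbf N$ are independent, and $(W_1,W_2)\to\mathbf S\to\mathbf Y\to\mathbf Y_2$ is a Markov chain. By (5), the downlink capacity, and Fano's inequality,

$$I(\mathbf S;\mathbf Y)\le n(C_0+o(1)),\qquad I(\mathbf Y;\mathbf Y_2)\le nD,\qquad I(\mathbf S;\mathbf Y_2)\ge n(R_1-o(1)).\tag{7}$$

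Draw $(\mathbf S',\mathbf K')$ from the conditional law of $(\mathbf S,\mathbf K)$ given $\mathbf Y$, conditionally independently of everything else. Conditionally independent copies of the *output* appear in relay converses such as [16]; here we copy the input. The triples $(\mathbf S',\mathbf Y,\mathbf Y_2)$ and $(\mathbf S,\mathbf Y,\mathbf Y_2)$ have the same law. Hence

$$\begin{aligned}
I(\mathbf S';\mathbf Y|\mathbf S)&\le I(\mathbf Y_2;\mathbf Y|\mathbf S)+I(\mathbf S';\mathbf Y,\mathbf S|\mathbf Y_2)\\
&=I(\mathbf Y_2;\mathbf Y|\mathbf S)+I(\mathbf S;\mathbf Y|\mathbf Y_2)\\
&=I(\mathbf Y;\mathbf Y_2)+I(\mathbf S;\mathbf Y)-2I(\mathbf S;\mathbf Y_2)\le n\,O(1),
\end{aligned}\tag{8}$$

where the last step uses (4) and (7).

Let $\mathcal E=\mathcal K+[0,1)$. For real $|x|\ge1$, the length of $\mathcal E\cap(\mathcal E+x)$ is

$$\sum_{k\ne k'}\big[1-|k-k'-x|\big]^+\le\sum_{j\in\mathbb Z}\big[1-|j-x|\big]^+=1 .$$

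Now $Y_t$ lies in $(\mathcal E+S_t)\cap(\mathcal E+S_t')$, so $h(Y_t|S_t,S_t')\le\Pr\{|S_t-S_t'|<1\}\log q$. Since $h(\mathbf Y|\mathbf S)=n\log q$,

$$I(\mathbf S';\mathbf Y|\mathbf S)\ge\log q\sum_t\Pr\{|S_t-S_t'|\ge1\}.$$

If $|S_t-S_t'|<1$ and $K_t\ne K_t'$, then $|K_t-K_t'|=1$. At most one pair of marks is at distance one, so this event has probability at most $2/q$. Together with (8), this gives

$$\rho:=\frac1n\sum_t\Pr\{K_t\ne K_t'\}=O(1/\log q).$$

Fano's inequality over all $q$ marks would be too weak here, so we use the power constraint. Number the marks in increasing order, and let $r_t$ be the index of $K_t$ minus that of $K_t'$. If $|S_t|\ge|S_t'|$, then $|r_t|$ is at most the number of other marks within distance $2|S_t|+1$ of $K_t$. A uniform mark has on average at most $2x/q$ other marks within distance $x$, and $K_t$ is independent of $S_t$. The case $|S_t'|\ge|S_t|$ is symmetric. Thus

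$$\frac1n\sum_tE|r_t|\le\frac1n\sum_t\frac{4(2E|S_t|+1)}q\le\frac{20\sqrt P}q .$$

A positive integer variable of mean $a$ has entropy at most $\log(ea)$. Describe $r_t$ by whether it vanishes, its sign, and its magnitude. With $H_b$ the binary entropy function, concavity gives

$$\frac1nH(\mathbf K|\mathbf Y)=\frac1nH(\mathbf K|\mathbf Y,\mathbf K')\le\frac1n\sum_tH(r_t)\le H_b(\rho)+\rho\log\frac{40e\sqrt P}{q\rho}=o(1).$$

Since $h(\mathbf N)=0$, we conclude that

$$h(\mathbf S+\mathbf N)=I(\mathbf S;\mathbf Y,\mathbf K)\le I(\mathbf S;\mathbf Y)+n\,o(1).\tag{9}$$

### C. Entropy of the sum

Fano's inequality and data processing also give

$$n(R_i-o(1))\le I(\mathbf X_i;\mathbf X_i+\mathbf N)=h(\mathbf X_i+\mathbf N),\qquad i=1,2.\tag{10}$$

The entropy power inequality (EPI) does not directly compare (9) with (10), since $\mathbf S+\mathbf N$ contains only one copy of $\mathbf N$. We pass to a scale at which a second copy is harmless.

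Let $\mathbf G_v\sim\mathcal N(0,vI)$ and $g(v)=\frac1nh(\mathbf S+\mathbf N+\mathbf G_v)$. This function is nondecreasing. By (10) and (4),

$$g(q)\ge\log q-1-o(1),\qquad g(q^2)\le\tfrac12\log\big(2\pi e(2P+q^2+1)\big)=\log q+O(\log\log q).$$

There are $\lfloor\log q\rfloor$ doublings between $q$ and $q^2$. Hence some $v\in[q,q^2/2]$ has $g(2v)-g(v)=o(1)$.

Put $\mathbf A_i=\mathbf X_i+\mathbf N_i+\mathbf G_{v,i}$, using fresh independent copies of $\mathbf N$ and $\mathbf G_v$. Data processing gives

$$h(\mathbf A_1+\mathbf A_2)-ng(2v)\le I(\mathbf N;\mathbf N+\mathbf G_{2v})\le\frac n2\log\Big(1+\frac1{24v}\Big),$$

$$ng(v)-h(\mathbf A_1)=I(\mathbf X_2;\mathbf S+\mathbf N+\mathbf G_v)\le I(\mathbf X_2;\mathbf S+\mathbf N)=h(\mathbf S+\mathbf N)-h(\mathbf X_1+\mathbf N).$$

The second line also holds with the indices exchanged. Combining these bounds with (9) and (10) yields

$$nR_i\le I(\mathbf S;\mathbf Y)+h(\mathbf A_i)-h(\mathbf A_1+\mathbf A_2)+n\,o(1),\qquad i=1,2.\tag{11}$$

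This has the same form as (1). The EPI [17] states that $4^{h(\mathbf A_1)/n}+4^{h(\mathbf A_2)/n}\le4^{h(\mathbf A_1+\mathbf A_2)/n}$. With (7) and (11), it proves Theorem 1. ∎

### D. A gap above half a bit

Equality in the EPI calls for Gaussian inputs. To prove Theorem 2, we modify the ruler so that such inputs cannot make the output uniform.

**The channel**

Let $q=2^\ell$, $w=q\ell$, $\Delta=q\ell^2$, and $\Pi=4\Delta$. Write each mark of a Bose ruler as $j(\Delta-w)+r$ with $0\le r<\Delta-w$, and move it to $j\Pi+r$. A difference of new marks determines the differences of the $j$'s and of the $r$'s, and hence the old difference. The new set is therefore a ruler, with

$$L=\Pi\left\lceil \frac{q^2}{\Delta-w}\right\rceil=(4+o(1))q^2 .$$

Take $P=\Pi^2$ and $D=C_0$. This family is regular.

Let $X'$ be uniform on $[0,w)$, and let $X''$ be independent and uniform on $\{0,\Delta,2\Delta,3\Delta\}$. Since $(X'+Z_R)\bmod\Pi$ lies in $[0,\Delta)$, the output $X'+X''+Z_R$ determines $X''$. By (6),

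$$C(P)\ge f(X'+X'')=2+f(X')\ge C_0-o(1).$$

It thus suffices to find $\eta\in(0,\frac12)$ such that every non-adaptively achievable pair $(R,R)$ with $R\ge C_0-1$ has $R\le C_0-\frac12-\eta+o(1)$.

**Two losses**

For independent vectors in $\mathbb R^k$, define

$$\Phi(\mathbf A_1,\mathbf A_2)=h(\mathbf A_1+\mathbf A_2)-\tfrac12h(\mathbf A_1)-\tfrac12h(\mathbf A_2)-\tfrac k2 .$$

This quantity is invariant under a common scaling. By the EPI it is nonnegative, and it vanishes only if both vectors are Gaussian. For the vectors in (11), put $\delta=\Phi(\mathbf A_1,\mathbf A_2)/n$. Also put $\Theta_t=(Y_t/\Pi)\bmod1$ and $\alpha=-h(\boldsymbol\Theta)/n\ge0$. Then

$$h(\mathbf Y)\le h(\boldsymbol\Theta)+\sum_t\big(H(\lfloor Y_t/\Pi\rfloor)+\log\Pi\big)\le n(\log L-\alpha+o(1)).$$

The last step applies (5) to a uniform point of the length-$\Pi$ cell containing $Y_t$. Averaging (11) over $i$ now gives

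$$R\le C_0-\tfrac12-\alpha-\delta+o(1).\tag{12}$$

We show that $\alpha+\delta$ is bounded away from zero.

**A scalar inequality**

Let $\chi(x)=\exp(2\pi\sqrt{-1}\,x)$, and let $G,G'$ be independent standard Gaussians. There is an $\eta_0\in(0,1)$ such that all independent real $\xi_1,\xi_2$ with $E\xi_1^2+E\xi_2^2\le12$ satisfy

$$\Phi(\xi_1+G,\xi_2+G')+|E\chi(\xi_1+\xi_2)|^2\ge\eta_0.\tag{13}$$

Indeed, the admissible pairs of laws form a weakly compact set. Along a weakly convergent sequence, the Gaussian-smoothed densities converge pointwise and have uniformly bounded heights and second moments. Their entropies therefore converge [18], so the left side is continuous. If its first term vanishes, then $\xi_1+G$ and $\xi_2+G'$ are Gaussian. The characteristic functions of $\xi_1$ and $\xi_2$ then have no zeros, and the second term is positive. This proves (13).

**Reduction to one coordinate**

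Let $\mathbf B_i=\mathbf A_i+\mathbf G_{P-v,i}$, with fresh Gaussian vectors. Expanding the conditional entropies shows that

$$\Phi(\mathbf A_1,\mathbf A_2)-\Phi(\mathbf B_1,\mathbf B_2)=h(\mathbf A_1+\mathbf A_2|\mathbf B_1+\mathbf B_2)-\tfrac12\sum_ih(\mathbf A_i|\mathbf B_i)-\tfrac n2 .$$

The right side is nonnegative: condition further on $(\mathbf B_1,\mathbf B_2)$, under which $\mathbf A_1$ and $\mathbf A_2$ remain independent, and apply the EPI. Hence $\Phi(\mathbf B_1,\mathbf B_2)\le n\delta$.

We next reveal a few coordinates, in the spirit of [19]. Order the coordinates greedily as follows. Given $t_1,\dots,t_j$, let $F_j$ consist of the entries of $\mathbf B_1$ and $\mathbf B_2$ at these times. Let $t_{j+1}$ be a remaining coordinate that maximizes $\Phi(B_{1,t},B_{2,t}|F_j)$, which denotes the average of $\Phi$ over the conditional laws. The two vectors stay independent given $F_j$. By the chain rule, and because conditioning reduces entropy,

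$$\sum_{j=0}^{n-1}\Phi(B_{1,t_{j+1}},B_{2,t_{j+1}}|F_j)\le n\delta .$$

Fix $\tau\in(0,\frac14]$ with $4\tau\log(1+1/\tau)\le\eta_0/4$. All the terms above are nonnegative, so one with $j<\tau n$ is at most $\delta/\tau$. Put $F=F_j$. By the greedy choice, every unrevealed coordinate has $\Phi(B_{1,t},B_{2,t}|F)\le\delta/\tau$.

Each $\mathbf B_i$ contains Gaussian noise of variance $P$, and $\|\mathbf X_i\|^2\le nP$. Therefore

$$I(\boldsymbol\Theta;F)\le I(\mathbf X_1,\mathbf X_2;F)\le n\tau\log(1+1/\tau).$$

Since $(Z_R/\Pi)\bmod 1$ lies in $[0,\frac14)$, we have $|E\chi(Z_R/\Pi)|^2\ge\frac12$. The channel noise is independent of $(\mathbf S,F)$, so Pinsker's inequality gives

$$-h(\Theta_t|F)\ge\tfrac12E\big|E[\chi(\Theta_t)|F]\big|^2\ge\tfrac14E\big|E[\chi(S_t/\Pi)|F]\big|^2 .$$

Put $\xi_{i,t}=(X_{i,t}+N_{i,t})/\Pi$, so that $\xi_{1,t}+\xi_{2,t}$ is within $2/\Pi$ of $S_t/\Pi$. Summing over $t$ and using $\sum_th(\Theta_t|F)\ge h(\boldsymbol\Theta|F)$, we obtain

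$$\frac1n\sum_tE\big|E[\chi(\xi_{1,t}+\xi_{2,t})|F]\big|^2\le4\alpha+\frac{\eta_0}4+o(1).\tag{14}$$

Now choose $t$ uniformly. The mean of $\xi_{1,t}^2+\xi_{2,t}^2$ is at most 3 for large $q$. By Markov's inequality, with probability at least $\frac12$ the coordinate $t$ is unrevealed and $E[\xi_{1,t}^2+\xi_{2,t}^2|F]\le12$. For such a coordinate, $B_{i,t}/\Pi$ equals $\xi_{i,t}$ plus an independent standard Gaussian, even given $F$. Thus (13) applies to the conditional laws, and with (14) it gives

$$\frac{\eta_0}2\le\frac\delta\tau+4\alpha+\frac{\eta_0}4+o(1).$$

Hence $\alpha+\delta\ge\tau\eta_0/4-o(1)$. By (12), Theorem 2 holds with $\eta=\tau\eta_0/4$. ∎

## IV. An achievable rate region for arbitrary noise

We return to arbitrary noise laws. Both sources send lattice codewords with Gaussian shaping. They take turns adding a second layer, which is matched to the noise and which the relay decodes in full.

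**Theorem 3.** *For all i.i.d. noises and all powers in the model of Section II, the gap is at most $\frac34$ bit. Moreover, for every $\beta\ge1$,*
$$\tfrac12\le\Gamma(\beta)\le\tfrac12+\tfrac12\log(1+1/\beta).$$

Since $\mathcal C_{\rm NA}\subseteq\mathcal C\subseteq\mathcal C_{\rm cut}$, the first statement determines both capacity regions to within $\frac34$ bit. The second shows that no fixed increase in power brings the worst gap below half a bit. By contrast, for Gaussian noise with both uplink SNRs at least one, (1) shows that doubling the source powers closes the gap.

### A. Lattice scheme for the uplink

Call a rate pair *computable* if there are non-adaptive uplink codes of these rates with which the relay recovers, with vanishing error probability, a function $T(W_1,W_2)$ that is injective in each argument. We include limits of such pairs. Computability is preserved by lowering the rates, and by time sharing with averaged powers.

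**Theorem 4.** *Let $p_1,p_2>0$, $Q=p_1+p_2$, and $EU^2<\infty$. With source powers $p_1+EU^2$ and $p_2$, the following pair is computable:*
$$R_1=\Big[f(U+G_Q)+\tfrac12\log\frac{p_1}Q\Big]^+,\qquad R_2=\Big[f(G_Q)+\tfrac12\log\frac{p_2}Q\Big]^+.\tag{15}$$

For $U=0$, these rates follow from [8, Theorem 3], and for Gaussian noise they reduce to (1). We prove the layered version by the binning method of [20].

*Proof.* First let $U,V_1,V_2$ be independent and finitely valued, with $V_i\in\lambda\mathbb Z$ for some $\lambda>0$, $EV_i=0$, and $EV_i^2<p_i$. Put $V=V_1+V_2$ and $Y=U+V+Z_R$. For a sufficiently large prime $p$, division by $\lambda$ and reduction modulo $p$ embed the alphabets of $V_1,V_2,V$ in $\mathbb F_p$. Label the values of $U$ by distinct elements of $\mathbb F_p$ as well.

The *rate* of a $k\times n$ matrix over $\mathbb F_p$ is $\frac kn\log p$. We use two standard facts about a uniformly random matrix $\mathsf M$ and i.i.d. pairs $(A_t,B_t)$ with $A_t\in\mathbb F_p$.

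- If the rate exceeds $H(A|B)$, then $\mathbf A$ can be recovered from $(\mathsf M\mathbf A,\mathbf B)$ with vanishing error probability (linear Slepian–Wolf coding).
- If the rate is below $H(A)$, then the expected total variation distance of $\mathsf M\mathbf A$ from uniform vanishes (leftover hashing).

**Encoding**

Fix $\epsilon>0$. Draw uniformly random matrices with the following limiting rates:

$$\mathsf H_0:\ H(U|Y)+\epsilon,\qquad \mathsf M_0:\ [I(U;Y)-2\epsilon]^+,$$
$$\mathsf H:\ H(V|U,Y)+\epsilon,\qquad \mathsf M_i:\ [H(V_i)-H(V|U,Y)-2\epsilon]^+,\quad i=1,2.$$

A matrix of rate zero is empty. The matrices are independent, except that the shorter of $\mathsf M_1,\mathsf M_2$ consists of the first rows of the longer. The lattices $\Lambda_C=\{\mathbf v\in\mathbb Z^n:\mathsf H\mathbf v=0\}$ and $\Lambda_i=\{\mathbf v\in\Lambda_C:\mathsf M_i\mathbf v=0\}$ then form a chain, as in [1].

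For i.i.d. sequences $\mathbf U,\mathbf V_1,\mathbf V_2$, define

$$\Sigma=(\mathsf H_0\mathbf U,\mathsf H\mathbf V_1,\mathsf H\mathbf V_2),\qquad W_1=(\mathsf M_0\mathbf U,\mathsf M_1\mathbf V_1),\qquad W_2=\mathsf M_2\mathbf V_2 .$$

Apply leftover hashing to each nonempty message matrix stacked with its syndrome matrix. It shows that $(W_1,W_2)$ is asymptotically uniform and independent of $\Sigma$ and the matrices, in total variation.

Reveal $\Sigma$ and the matrices to all nodes. For each value of $W_1$, draw $(\mathbf U,\mathbf V_1)$ from its conditional law. For each value of $W_2$, draw $\mathbf V_2$ likewise. Neither law depends on the other node's message. Node 1 sends $\mathbf U+\mathbf V_1$, and node 2 sends $\mathbf V_2$. With uniform messages, the resulting joint law is within vanishing total variation of the i.i.d. experiment.

**Decoding**

The relay first recovers $\mathbf U$ from $\mathsf H_0\mathbf U$ and $\mathbf Y_R$. It then recovers $\mathbf V_1+\mathbf V_2$ from $\mathsf H\mathbf V_1+\mathsf H\mathbf V_2$, $\mathbf U$, and $\mathbf Y_R$.

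The probabilities of a decoding error, a power violation, and a message with no codeword all vanish. Fix a good realization of the code, and discard the vanishing fraction of messages of the last two kinds. Each message is a function of its sequences, so $T=(\mathbf U,\mathbf V_1+\mathbf V_2)$ is injective in each message.

We have $H(V|U,Y)=H(V)-f(V)$ and $I(U;Y)+f(V)=f(U+V)$. Letting $\epsilon\to0$ therefore shows that the pair

$$\big([f(U+V)+H(V_1)-H(V)]^+,\ [f(V)+H(V_2)-H(V)]^+\big)\tag{16}$$

is computable.

Finally, let $\lambda\to0$. By symmetrically rounding and truncating Gaussians of variance slightly below $p_i$, choose $V_i$ converging in law to $G_{p_i}$, with $EV_i^2<p_i$ and

$$\liminf\,(H(V_i)+\log\lambda)\ge\tfrac12\log(2\pi ep_i).$$

The maximum entropy bound gives $H(V)+\log\lambda\le\frac12\log(2\pi e(Q+\lambda^2/12))$. Approximate a general $U$ by finitely valued variables of no larger second moment. Mutual information is lower semicontinuous under weak convergence, so (16) yields (15). ∎

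### B. Downlink phase

As in [1], assign an independent random codeword to each value of $T$, drawn i.i.d. according to a law with $EX_R^2<P_R$. The relay sends the codeword of its estimate in the next block.

Node 2 knows $W_2$, so it faces $2^{nR_1}$ candidates, one for each value of $W_1$. It decodes reliably if $R_1<I(X_R;Y_2)$. The corresponding condition at node 1 is $R_2<I(X_R;Y_1)$. The case $EX_R^2=P_R$ follows by scaling and lower semicontinuity, and the one-block delay is negligible over many blocks. Thus every computable pair that meets the downlink constraints in (3) lies in $\mathcal C_{\rm NA}$.

### C. Achievable rate region

To bound the gap by $\frac34$, it remains to find a computable pair with $R_i\ge C(P_i)-\frac34$ for both $i$. Put

$$s=\frac{2\ln2-1}3,\qquad\mu=\mu(\tau)=\frac12+s\Big(\tau-\frac12\Big).$$

By continuity, some $\tau\in(0,1)$ satisfies

$$\frac{P_1}{P_2}=\frac{\mu(1-\tau)}{(1-\mu)\tau},$$

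where the numerator is the product of $\mu$ and $1-\tau$. Set $p_1=\tau P_1$ and $p_2=(1-\tau)P_2$. Then $p_1/Q=\mu$ and $P_1/Q=\mu/\tau$.

For a fraction $1-\tau$ of the time, use Theorem 4 with $EU^2\le P_1$ and $f(U)$ arbitrarily close to $C(P_1)$. For the remaining fraction $\tau$, let node 2 carry the extra layer instead, with power $P_2$. The average powers are at most $P_1$ and $P_2$. By (2), the rate of node 1 is at least

$$(1-\tau)f(U+G_Q)+\tau f(G_Q)+\tfrac12\log\mu\ \ge\ f(U)-\frac{\phi(\tau)}{2\ln2},$$

where

$$\phi(\tau)=\tau\ln\Big(1+\frac{\mu(\tau)}\tau\Big)-\ln\mu(\tau).$$

Replacing $\tau$ by $1-\tau$ replaces $\mu$ by $1-\mu$, so node 2 loses at most $\phi(1-\tau)/(2\ln2)$.

Let $\mu_0=(1-s)/2$. Differentiation gives

$$\phi'(\tfrac12)=\ln2-\tfrac12-\tfrac32s=0,\qquad\phi''(\tau)=\frac{s^2}{\mu^2}-\frac{\mu_0^2}{\tau(\tau+\mu)^2}.$$

Since $s<0.13$ and $\mu\ge\mu_0>0.435$, we have

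$$s\sqrt\tau\,\frac{\tau+\mu}{\mu}\le s\Big(1+\frac1{\mu_0}\Big)<0.43<\mu_0 .$$

Hence $\phi$ is concave, and its maximum is $\phi(\frac12)=\frac32\ln2$. Both losses are therefore at most $\frac34$ bit.

For the upper bound on $\Gamma(\beta)$, assume $P_1\ge P_2$. In Theorem 4, take $p_1=p_2=\beta P_2$ and a Gaussian $U$ of variance $\beta(P_1-P_2)$. By (2), the resulting rates satisfy

$$R_i\ge f(G_{\beta P_i})-\tfrac12\ge C(P_i)-\tfrac12-\tfrac12\log(1+1/\beta).$$

For the lower bound, take a Bose ruler with $L=q^2$, $\sqrt P=q\log q$, and $D=\log q$. By (6), the symmetric cut-set rate is $\log q-o(1)$. The family remains regular when all powers are multiplied by $\beta$. Theorem 1 then limits the symmetric non-adaptive rate to $\log q-\frac12+o(1)$. This completes the proof of Theorem 3. ∎

## V. An achievable rate region with adaptation

The model of [1] allows the sources to adapt, although its scheme does not use this freedom. For the following channels, adaptation is asymptotically worth exactly half a bit of symmetric rate.

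**Theorem 5.** *Consider the ruler channel with a Bose ruler, $q=2^\ell$, $L=q^2$, $\sqrt P=q\ell^7$, and $D=\ell$. There is a sequence $\epsilon_\ell\to0$ such that, for large $\ell$ and nonnegative rates,*

$$\{4^{R_1}+4^{R_2}\le4^{\ell-\epsilon_\ell}\}\subseteq\mathcal C_{\rm NA}\subseteq\{4^{R_1}+4^{R_2}\le4^{\ell+\epsilon_\ell}\},\tag{17}$$

$$[0,\ell-\epsilon_\ell]^2\subseteq\mathcal C\subseteq\mathcal C_{\rm cut}\subseteq[0,\ell]^2.\tag{18}$$

The outer bounds follow from Theorem 1 and (3). For the inner bound in (17), use Theorem 4 with $U=0$, $p_1=\mu P$, and $p_2=(1-\mu)P$, where $\mu\in(0,1)$ is arbitrary. By (6), $f(G_P)\ge\ell-o(1)$. With Section IV-B, the lattice chain thus achieves

$$R_1=\big[\ell+\tfrac12\log\mu-o(1)\big]^+,\qquad R_2=\big[\ell+\tfrac12\log(1-\mu)-o(1)\big]^+,$$

which traces the whole boundary as $\mu$ varies.

We now prove the inner bound in (18). The sources repeatedly magnify two message points and reduce them modulo $m$ to meet the power constraint. Coarse feedback makes the two reductions cancel, so the relay has no carry to decode.

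### A. Refinement scheme for the uplink

Put $\kappa=q\ell$, $m=q\ell^7$, and $J=\ell^2$. Let $b$ be the largest integer with

$$(1+\ell)^b\le q\,\ell^{-6}.\tag{19}$$

Then $b\le\ell$, $b\sim\ell/\log\ell$, and $b\log\ell=\ell-O(\log\ell)$. The scheme has $J$ rounds, each with data slots $t=1,\dots,b$ and a check slot $t=0$. For now, suppose that the relay can broadcast an index without error after each round.

Node $i$ holds symbols $w_{i,t}\in\{1,\dots,\kappa^{J-1}\}$ for $1\le t\le b$. Define

$$\theta_{i,t}=\frac{w_{i,t}}{2\kappa^{J-1}},\qquad\theta_t=\theta_{1,t}+\theta_{2,t}\in(0,1].$$

Let $K_{j,t}+N_{j,t}$ be the noise in slot $t$ of round $j$. For the data slots, put $s_{0,t}=1$ and $s_{j,t}=\kappa^j\theta_t+N_{j,t}$ for $j\ge1$. Let $c_{j,t}$ be $s_{j,t}$ rounded up to a multiple of $2\ell$. For all $j\ge0$,

$$0\le s_{j,t}-\kappa^j\theta_t<1,\qquad0\le c_{j,t}-\kappa^j\theta_t<2\ell+1.\tag{20}$$

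For the check slot, define $\theta_{i,0}$, $\theta_0$, and $c_{j,0}$ as the sums of the corresponding quantities over the data slots.

We show by induction that, unless a failure occurs, after round $j$ the relay knows every $s_{j,t}$ and all nodes know every $c_{j,t}$. These variables depend only on the messages and the $N$'s. We define the failure events in terms of them, so no conditioning on earlier success is needed.

**Encoding**

In slot $t$ of round $j$, the sources use a fresh common dither $u$, uniform on $[0,m)$, and send

$$X_1=(\kappa^j\theta_{1,t}+u)\bmod m,\qquad X_2=-\big[(\kappa c_{j-1,t}-\kappa^j\theta_{2,t}+u)\bmod m\big].$$

Both inputs always have magnitude at most $m=\sqrt P$.

Put $z=\kappa c_{j-1,t}-\kappa^j\theta_t$, so that $X_2=-[(X_1+z)\bmod m]$. By (20), $0\le z<\kappa(2\ell+1)$ in a data slot, and $0\le z<b\kappa(2\ell+1)$ in the check slot. Thus $X_1+X_2=-z$ unless $X_1\ge m-z$, which we count as a failure. Its probability in a given round is at most

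$$\frac{2b\kappa(2\ell+1)}m\le6\ell^{-4}.$$

**Decoding**

The relay adds $\kappa c_{j-1,t}$ to its observation and obtains

$$y_t=\kappa^j\theta_t+K_{j,t}+N_{j,t}.$$

It looks for a unique $(k_0,\dots,k_b)\in\mathcal K^{b+1}$ such that

$$\kappa(s_{j-1,t}-1)<y_t-k_t<\kappa s_{j-1,t}+1\quad(1\le t\le b),\qquad\Big|y_0-k_0-\sum_{t=1}^b(y_t-k_t)\Big|<b.\tag{21}$$

The true marks satisfy (21), and they reveal $s_{j,t}=y_t-K_{j,t}$.

To count false solutions, write $d_t=k_t-K_{j,t}$. Given the messages and the $N$'s, the conditions (21) on the integer vector $\mathbf d$ do not involve the true marks. They allow at most $\kappa$ nonzero values of each $d_t$ with $t\ge1$. They also allow at most $2b$ values of any one coordinate once the others are fixed.

By the ruler property, a fixed $\mathbf d$ with $a$ nonzero entries gives a vector of marks with probability at most $q^{-a}$. Sum first over vectors with $d_0\ne0$, and then, for each $t\ge1$, over those with $d_0=0$ and $d_t\ne0$. The expected number of false solutions is at most

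$$(b+1)\,\frac{2b}q\Big(1+\frac\kappa q\Big)^b\le4\ell^{-4},$$

by (19). Over all $J$ rounds, the failure probability is therefore at most $10\ell^{-2}$. Fix dithers for which this bound holds with uniform messages.

### B. Downlink phase

After round $j$, the relay broadcasts $c_{j,1},\dots,c_{j,b}$. By (20), given $c_{j-1,t}$, the value $s_{j,t}$ lies in a known interval of length $\kappa(2\ell+1)+1$. Hence $c_{j,t}$ has at most $\kappa(1+\frac1{2\ell})+3\le q(1+\ell)$ possible values. By (19), the index of a round takes at most

$$q^b(1+\ell)^b\le\ell^{-6}\,2^{(b+1)D}\tag{22}$$

values. If the relay cannot form a valid index, it sends an arbitrary one.

After the last round, both sources know $\kappa^J\theta_t=\kappa(w_{1,t}+w_{2,t})/2$ to within an interval of length $2\ell+1<\kappa/2$. Each can therefore recover the other's symbols.

### C. Achievable rate region

With error-free indices, one run of the scheme is a use of a discrete memoryless two-way channel. Its inputs are the two symbol vectors, and its outputs are the two estimates. Shannon's inner bound [21] achieves the two conditional mutual informations of such a channel under any independent inputs, using codewords fixed in advance. With uniform inputs, Fano's inequality shows that an outer code can carry any rate below

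$$(1-10\ell^{-2})\,b(J-1)\log\kappa-1$$

bits per run in each direction.

Execute the $n'$ runs of an outer codeword in parallel, one round at a time. By (22), the indices of a round can be sent in $n'(b+1)$ downlink uses at a rate strictly below $D$. A Gaussian channel code delivers them to both sources with error probability vanishing as $n'\to\infty$.

Interleave two such groups of runs, so that one uses the uplink while the other uses the downlink. Then $2n'$ runs take $(2J+1)n'(b+1)$ channel uses. Each source achieves the rate

$$\big(1-O(\ell^{-2})\big)\frac{b(\ell+\log\ell)}{b+1}=\ell-O\Big(\frac{\log^2\ell}{\ell}\Big).$$

This completes the proof of Theorem 5. ∎

## VI. Conclusion

For the power-constrained TRC with any i.i.d. additive noises, a lattice chain with one extra layer comes within $\frac34$ bit per user of the cut-set bound. For non-adaptive codes, this constant cannot be lowered to $\frac12$. On the ruler channels of Theorem 5, the lattice chain is asymptotically optimal among non-adaptive codes, while adaptive codes approach the cut-set bound. We have not determined the value of $\Gamma$ in $(\frac12,\frac34]$, or whether adaptive codes come within $\frac12$ bit for every noise.
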